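\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{Im}

\title[Real critical values and positive definiteness]
{Rational functions with real critical values: an elementary proof of positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be a real rational function with $F(0)=0$, $F'(0)=1$, whose finite critical values are all real. M{\l}otkowski proved that $w/F(w)-1$ is then the free $R$-transform of a probability distribution. We derive this theorem from the minimum principle, applied to an explicit rational function, and from a short deformation of paths. Neither analytic continuation nor the integral representation of Pick functions is used. The argument also yields a necessary and sufficient condition, which shows that for $t>0$ the numbers $tn$, $n\ge1$, are the free cumulants of a probability distribution if and only if $t\ge27/8$.
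\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

This note gives an elementary proof of the main theorem of M{\l}otkowski's paper~\cite{M}. Take a real rational function $F$ with $F(0)=0$, $F'(0)=1$, and expand its local inverse at the origin as $D(z)=\sum_{n\ge0}s_nz^{n+1}$. The theorem \cite[Theorem~2.3]{M} states that if all the finite critical values of $F$ are real, then the sequence $s_n$ is positive definite. In other words, it is the moment sequence of a probability distribution on $\mathbb{R}$, and this distribution has free $R$-transform $w/F(w)-1$. For polynomials $F$ the result is due to Liszewska and M{\l}otkowski~\cite{LM}.

The proofs in \cite{LM,M}, which are the only ones we know, follow one plan. The function $D$ is continued analytically to $\mathbb{C}\setminus\mathbb{R}$, is shown to be a Pick function, and is then written as an integral. These proofs take few lines because two substantial theorems do the work: the monodromy theorem, for the covering which $F$ defines over a half-plane, and Nevanlinna's representation theorem. The recent criterion of Shapiro \cite[Theorem~8.1]{Sh} for algebraic functions relies on the same representation.

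Our proof needs neither theorem, and it uses $D$ only near $0$. Let $L$ be the linear functional on polynomials with $L(x^n)=s_n$. For a nonnegative polynomial $q$ we write down a rational function $H$ such that
\[
H(w)=L(q)\,w+O(w^2),\qquad\text{and}\qquad
\im H(w)=q\big(1/F(w)\big)\im w
\]
wherever $1/F(w)$ is real. Hence $\im H\ge0$ on the boundary of a certain component $\Omega$ of the set $\{\im F>0\}$. The minimum principle carries this inequality inside $\Omega$, and near $w=0$ it reads $L(q)\ge0$. The critical values matter only in Lemma~\ref{lem:flow}, which keeps the poles of $H$ away from $\Omega$; this lemma is all that remains of the covering argument. Thus positive definiteness follows from the open mapping theorem and the basic facts on ordinary differential equations. The distribution itself then comes from the Weierstrass and Riesz theorems on a compact interval.

The ingredients have earlier sources. For polynomial $R$-transforms, $\Omega$ is, up to the change of variable $w\mapsto1/\overline{w}$, the domain used by Chistyakov and G\"otze \cite[Theorem~2.2]{CG}, and Proposition~\ref{pro:converse} is a counterpart of their criterion for rational functions. In Lemma~\ref{lem:flow} we push a path into a sublevel set, as is usual in Morse theory, by means of the Newton flow studied by Smale~\cite{Sm} and by Shub, Tischler and Williams~\cite{STW}. The function $H$ is built from the remainders of the moment series, a classical tool in the moment problem, see \cite[Chapter~3]{A}. For a function already known to be a Pick function, Hankel positivity can also be obtained inductively, by the reduction method of Julia and Nevanlinna, see~\cite{ALY}.

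Section~\ref{sec:class} fixes the notation and Section~\ref{sec:posdef} contains the proof (Theorem~\ref{thm:main}). The last two sections are not needed for it. In Section~\ref{sec:converse} we observe that the weaker hypothesis which the proof actually uses is also necessary. In Section~\ref{sec:examples} we apply this to confirm the conjecture on the constant $27/8$ stated in \cite[Example~3.4]{M}.

\section{The class $\mathcal{F}$ and the domain $\Omega$}\label{sec:class}

We keep the notation of \cite{M}. The class $\mathcal{F}$ consists of the rational functions $F$ with real coefficients such that $F(0)=0$ and $F'(0)=1$. The \textit{moments} of $F\in\mathcal{F}$ are the real numbers $s_n=s_n(F)$ determined by
\begin{equation}\label{eq:moments}
w=\sum_{n=0}^{\infty}s_nF(w)^{n+1}\qquad\text{for $w$ near $0$.}
\end{equation}
In particular $s_0=1$. We write $F\in\mathcal{F}_{\mathrm{dist}}$ if these are the moments of a probability distribution on $\mathbb{R}$. By Hamburger's theorem this is equivalent to \textit{positive definiteness}: $\sum_{i,j}s_{i+j}a_ia_j\ge0$ for all finite real sequences $(a_i)$. We will prove both properties directly. The set of finite critical values of $F$ is
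\[
\mathcal{N}(F):=\{F(w):w\in\mathbb{C},\ F'(w)=0\}.
\]

Given $F\in\mathcal{F}$, fix a disc $U=\{|w|<r\}$ so small that $F$ is analytic and injective on a neighbourhood of $\overline{U}$, and put
\[
K:=1/F,\qquad \delta:=\min_{\partial U}|F|>0,\qquad I:=[-1/\delta,1/\delta].
\]
The open upper half-plane is denoted by $\mathbb{C}^+$. Closures and boundaries are taken in~$\mathbb{C}$.

\begin{definition}
Let $\Omega=\Omega(F)$ be the connected component of the open set $\{w\in\mathbb{C}:F(w)\in\mathbb{C}^+\}$ which contains $\mathrm{i}\varepsilon$ for all small $\varepsilon>0$.
\end{definition}

Such a component exists because $F(\mathrm{i}\varepsilon)=\mathrm{i}\varepsilon+O(\varepsilon^2)$. We note four immediate facts.
\begin{itemize}
\item[(a)] $\Omega\subseteq\mathbb{C}^+$, because $\Omega$ is connected and does not meet $\mathbb{R}$.
\item[(b)] On $\partial\Omega$ the values of $F$ are real or infinite, because $\Omega$ is a component.
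\item[(c)] If $S\subseteq\mathbb{C}^+$ is compact, then so is $\Omega\cap F^{-1}(S)$. It is closed by (b), and it is bounded because $F(\infty)$ is real or infinite.
\item[(d)] If $w\in U$ and $F(w)$ is real, then $w$ is real, because $F(\overline{w})=F(w)$.
\end{itemize}

\section{Positive definite sequences}\label{sec:posdef}

If $\mathcal{N}(F)\subseteq\mathbb{R}$, then $F'$ has no zeros in $\Omega$, since $F$ takes no real value there. Only this consequence of the hypothesis will be used.

\begin{lemma}\label{lem:flow}
If $F\in\mathcal{F}$ and $F'$ has no zeros in $\Omega$, then
\begin{equation}\label{eq:bound}
|K(w)|\le1/\delta\qquad\text{for all } w\in\overline{\Omega}\setminus U.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of the equation $\dot w=-F(w)/F'(w)$ in $\Omega$. By the chain rule,
\[
F(\Phi_t(w))=e^{-t}F(w).
\]
So, by (c), in bounded time a trajectory stays in a compact subset of $\Omega$. Therefore $\Phi_t(w)$ is defined and continuous for all $t\ge0$ and $w\in\Omega$.

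Fix $w_0\in\Omega\cap U$ with $|F(w_0)|<\delta$, and let $w_1$ be any point of $\Omega$ with $|F(w_1)|<\delta$. Join $w_0$ to $w_1$ by a path $\gamma$ in $\Omega$, and choose $T>0$ with $e^{-T}\max_\gamma|F|<\delta$. Now follow the flow from $w_0$ to $\Phi_T(w_0)$, then the path $\Phi_T\circ\gamma$, and then the flow backwards from $\Phi_T(w_1)$ to $w_1$. We have $|F|<\delta$ all along this route, so it never meets $\partial U$, and $w_1\in U$. Thus $|F|\ge\delta$ on $\Omega\setminus U$. The same holds on $\partial U$, and (\ref{eq:bound}) follows by continuity.
\end{proof}

The next statement contains \cite[Theorem~2.3]{M}.

\begin{theorem}\label{thm:main}
Let $F\in\mathcal{F}$. If $\mathcal{N}(F)\subseteq\mathbb{R}$, or more generally if $F'$ has no zeros in $\Omega$, then $s_n(F)$ is positive definite and is the moment sequence of a probability distribution on $I$. In particular $F\in\mathcal{F}_{\mathrm{dist}}$.
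\end{theorem}

\begin{proof}
Define a linear functional $L$ on $\mathbb{R}[x]$ by $L(x^n):=s_n$. Let $q\in\mathbb{R}[x]$ be nonnegative on $I$. We claim that $L(q)\ge0$.

Multiplying (\ref{eq:moments}) by $K(w)^n$ we get, near $0$,
\[
wK(w)^n-\sum_{k=0}^{n-1}s_kK(w)^{n-1-k}
=s_nF(w)+s_{n+1}F(w)^2+\ldots=s_nw+O(w^2).
\]
By linearity there is $p\in\mathbb{R}[x]$ such that the real rational function
\[
H(w):=w\,q(K(w))-p(K(w))
\]
satisfies
\begin{equation}\label{eq:H}
H(w)=L(q)\,w+O(w^2)\qquad\text{as }w\to0.
\end{equation}
By (\ref{eq:bound}) and the choice of $U$, the only pole of $K$ in $\overline{\Omega}$ is $0$. Hence $H$ has no poles in $\overline{\Omega}$.

We check that $\im H\ge0$ on $\partial\Omega$. At the origin $H$ vanishes. At any other $w\in\partial\Omega$ the value $K(w)$ is real by (b), so
\[
\im H(w)=q(K(w))\im w.
\]
If $w\in U$, this is $0$ by (d). Otherwise $K(w)\in I$ by (\ref{eq:bound}), and $\im w\ge0$ by (a).

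If $\Omega$ is unbounded, then (\ref{eq:bound}) also gives $K(\infty)\in I$. The Laurent expansion of $H$ at infinity is then
\[
H(w)=q(K(\infty))\,w+c+O(1/w),\qquad c\in\mathbb{R},
\]
so $\liminf\im H(w)\ge0$ as $w\to\infty$ in $\overline{\Omega}$.

Consequently, if $\im H$ took a negative value in $\Omega$, it would attain its minimum over $\overline{\Omega}$ at a point of $\Omega$. This is impossible, because $H$ would be nonconstant, hence an open map. Therefore $\im H\ge0$ on $\Omega$, and by (\ref{eq:H})
\[
L(q)=\lim_{\varepsilon\to0^+}\frac{\im H(\mathrm{i}\varepsilon)}{\varepsilon}\ge0,
\]
as claimed. Taking $q(x)=\left(\sum_ia_ix^i\right)^2$ we obtain positive definiteness.

Finally, for any $f\in\mathbb{R}[x]$ the claim applied to $\max_I|f|\pm f$ gives $|L(f)|\le\max_I|f|$. By the Weierstrass theorem $L$ extends to a positive functional on $C(I)$, with $L(1)=1$. By the Riesz theorem it is the integral with respect to a probability distribution on~$I$.
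\end{proof}

\section{The converse}\label{sec:converse}

The condition $\mathcal{N}(F)\subseteq\mathbb{R}$ is not necessary for positive definiteness, see \cite[Example~2.21]{M}. The two conditions which appeared in our proof are necessary.

\begin{proposition}\label{pro:converse}
For $F\in\mathcal{F}$ the following are equivalent:
\begin{itemize}
\item[(i)] $F\in\mathcal{F}_{\mathrm{dist}}$,
\item[(ii)] $F'$ has no zeros in $\Omega$,
\item[(iii)] $|K|\le1/\delta$ on $\overline{\Omega}\setminus U$.
\end{itemize}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:flow} says that (ii) implies (iii), and the proof of Theorem~\ref{thm:main} derives (i) from (iii) alone. Assume (i), and let $\mu$ be a distribution with moments $s_n$. These grow at most geometrically, so $\mu$ has compact support. The function
\[
D_\mu(z):=\int_{\mathbb{R}}\frac{z\,\mu(dx)}{1-xz}
\]
is analytic on $\mathbb{C}^+$ and equals $\sum_ns_nz^{n+1}$ near $0$. By (\ref{eq:moments}) we have $D_\mu(F(w))=w$ for small $w\in\Omega$, hence on the whole of $\Omega$ by the identity theorem. Differentiating, we get~(ii).
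\end{proof}

\section{Examples}\label{sec:examples}

The first example shows how a critical point in $\Omega$ obstructs the proof.

\begin{example}
For $F(w)=w+w^3$ we have $F(\mathrm{i}y)=\mathrm{i}y(1-y^2)$, so $\Omega$ contains the open segment from $0$ to $\mathrm{i}$. This segment passes through the critical point $\mathrm{i}/\sqrt{3}$ and ends at a second pole of $K$. Thus (ii) and (iii) both fail, and indeed $s_2=-1$.
\end{example}

\begin{example}
We show that, for $t>0$, \textit{the numbers $r_n=tn$ are the free cumulants of a probability distribution if and only if $t\ge27/8$}. In \cite[Example~3.4]{M} it was proved that $t=27/8$ has this property, and it was conjectured that no smaller constant does.

Here $R(w)=\sum_{n\ge1}r_nw^n=tw/(1-w)^2$, and we have to decide whether $F(w)=w/(1+R(w))$ belongs to $\mathcal{F}_{\mathrm{dist}}$. We have
\[
K(w)=\frac1w+\frac{t}{(1-w)^2}.
\]

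Let $t\ge27/8$. A zero of $F'$ in $\Omega$ would be a nonreal zero of $K'$, hence of the cubic $g(w)=(1-w)^3-2tw^2$. But $g(-2)=27-8t\le0$, $g(0)>0$ and $g(1)<0$, so two roots of $g$ are real, and then so is the third. Theorem~\ref{thm:main} gives $F\in\mathcal{F}_{\mathrm{dist}}$.

Now let $0<t<27/8$, and put $h(v):=K(1/v)=v+tv^2/(1-v)^2$. On $(-\infty,1)$ the function $v/(1-v)^3$ has minimum $-4/27$, attained at $v=-1/2$, so
\[
h'(v)=1+\frac{2tv}{(1-v)^3}\ge1-\frac{8t}{27}>0\qquad\text{for }v<1.
\]
Fix $a<-1/r$ and $0<b<1$. For all small $\eta>0$ we have, uniformly in $v\in[a,b]$,
\[
\im h(v-\mathrm{i}\eta)=-\eta h'(v)+O(\eta^2)<0.
\]
This means that $\im F>0$ on the arc $w=1/(v-\mathrm{i}\eta)$, $a\le v\le b$. The arc starts in $U\cap\mathbb{C}^+$, which lies in $\Omega$ by (d), so the whole arc lies in $\Omega$. Letting $\eta\to0$ and then $b\to1$ we see that $1\in\overline{\Omega}$. Since $1$ is a nonzero pole of $K$, it lies outside $U$ and condition (iii) fails. By Proposition~\ref{pro:converse}, $F\notin\mathcal{F}_{\mathrm{dist}}$.
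\end{example}

\end{document}
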